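# THE EXACT ASYMPTOTIC MINIMAX MEAN-SQUARED ERROR FOR LINEAR SYSTEMS WITH BLOCK TOEPLITZ OR BLOCK CIRCULANT UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a deterministic vector $x$ with a weighted norm bound from $y=Ax+\xi$. Here $\xi$ is complex Gaussian white noise, and $A$ is a block Toeplitz or block circulant matrix generated by an unknown filter from a fixed compact set. We determine the limit, as the number of blocks grows, of the minimax mean-squared error (MSE) per sample over *all* estimators. The limit is attained by a nonlinear estimator computed from a semidefinite program (SDP). The filters must have a finite first moment. For multilevel matrices we also require either stable right invertibility or a vanishing unstructured perturbation of a specified size. In the circulant case the limit is a robust Wiener filtering error in which the least favorable filters and signals must share one output spectrum. For robustly invertible square circulant systems with a Euclidean norm bound and uncertainty spread over many taps, we obtain a closed form. In that setting linear estimators lose a factor of up to $16/9$, and this constant is sharp. Finally, an image deblurring example shows that uncertainty alone can make the circulant approximation of a Toeplitz problem wrong by an arbitrarily large factor.

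**Key words.** minimax estimation, block Toeplitz structure, block circulant structure, Pinsker's theorem, semidefinite programming

**AMS subject classifications.** 62C20, 90C22, 15B05, 94A12

## 1. Introduction

In deblurring, equalization, and related problems, a vector $x$ must be recovered from noisy data $y\approx Ax$, where $A$ is a convolution whose taps are not known exactly. One would like to know how small the worst-case mean-squared error (MSE) can be made, and which estimator achieves it.

For known $A$ and an ellipsoidal signal set these questions are well understood. Pinsker's theorem [17] gives the exact asymptotic minimax MSE and shows that a linear estimator attains it. For much more general signal sets, linear estimators remain optimal up to logarithmic factors [13].

For uncertain $A$, the usual approach is to optimize within a prescribed class of estimators. The best linear estimator is given by a semidefinite program (SDP) when the perturbation obeys a single norm bound [8]. Beck, Eldar, and Ben-Tal [2] showed that the same is true for block circulant (BC) systems with a separate bound on each block. They treated block Toeplitz systems by replacing them with circulant ones. Robust linear and polyhedral estimators for more general structures are developed in [12, 3], and robust Wiener filtering is surveyed in [14]. These works do not determine the minimax MSE over all estimators when $A$ is uncertain. Results over all estimators are available when the operator is learned from additional data [6, 5], but there the uncertainty vanishes in the limit.

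In this paper we find the exact asymptotic minimax MSE over all estimators for a fixed uncertainty set, in both the circulant and the Toeplitz model. Let $\Lambda_N=\{0,\dots,N-1\}^d$, where $d=1$ for signals and $d=2$ for images. A *filter* is a sequence of matrices $h=(h_k)_{k\in\mathbb Z^d}$ with $\sum_k(1+|k|)\|h_k\|<\infty$. We write $\|h\|_1=\sum_k\|h_k\|$ and $h(\theta)=\sum_kh_ke^{-ik\cdot\theta}$. An $n\times m$ filter acts on $x:\Lambda_N\to\mathbb C^m$ by

$$(A_N(h)x)(s)=\sum_kh_k\,x(s-k),\qquad s\in\Lambda_N .$$

In the *Toeplitz model* $x$ is extended by zero, and in the *circulant model* it is extended periodically. We observe

$$y=(A_N(h)+\Delta)x+\xi,\qquad h\in\mathcal H,\quad\|\Delta\|\le\varepsilon_N,\quad x^*T_Nx\le N^dL^2. \tag{1.1}$$

The noise $\xi$ is circular complex Gaussian with covariance $\sigma^2I$, $\sigma>0$. The weighting is $T_N=A_N(t)$, where $t$ is an $m\times m$ filter with $t(\theta)\succ0$ for all $\theta$. The set $\mathcal H$ is any nonempty set of filters that is compact in $\|\cdot\|_1$. The uncertainty region of [2] is

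$$\mathcal H=\{a+\delta:\ \|\delta_k\|_F\le\rho_k\ \text{for all }k\}, \tag{1.2}$$

and it qualifies when $\sum_k(1+|k|)\rho_k<\infty$. In the circulant model with $\varepsilon_N=0$, a noise covariance $A_N(c)$ with $c(\theta)\succ0$ is also covered, since $c^{-1/2}$ can be absorbed into $\mathcal H$. The quantity of interest is

$$R_N=\inf_{\hat x}\ \sup_{h,\Delta,x}\ N^{-d}\,\mathbb E\|\hat x(y)-x\|^2, \tag{1.3}$$

where the infimum is over all measurable estimators. The data $\mathcal H,t,\sigma,L$ are fixed as $N\to\infty$.

**Assumption 1.1.** We have $\varepsilon_N\to0$, and at least one of the following holds:

- (a) $d=1$;
- (b) for each $h\in\mathcal H$ and all large $N$, $A_N(h)$ has a right inverse, with norm bounded as $N\to\infty$;
- (c) $N\varepsilon_N\to\infty$.

Under (a) or (b) one may take $\varepsilon_N=0$, so that the perturbation is exactly structured. Without some such assumption $R_N$ need not converge (Remark 3.1).

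Our main result, Theorem 3.1, states that under Assumption 1.1 the risk $R_N$ converges to an identified constant, and that an SDP estimator attains it. The constant is the largest spread of finitely many signals that produce the same observation through different filters. The signals are Gaussian and stationary in the interior of the domain. In the Toeplitz model they may also place a fixed fraction of their energy at the boundary.

For circulant systems we express the constant through spectral measures. For a single channel with nonvanishing symbols, this gives an extension of Pinsker's formula (Corollary 3.1). In contrast with Pinsker's setting, linear estimators are in general not asymptotically minimax. The results are asymptotic, and we give no rate of convergence. The SDP has size polynomial in $N$ when the number of uncertain parameters is fixed, but its size is exponential in that number.

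Several earlier ideas are used. Our estimator is a relaxed Chebyshev center in the sense of [1, 7], and it describes white noise by bounds on sample correlations as in [16]. The principle of guarding only against source–channel pairs that are consistent with the output statistics appears in the work of Gemelos, Sigurjónsson, and Weissman [10] on finite-alphabet memoryless channels. Attaching cones to the faces of a cube is standard in Toeplitz theory [4], and our passage to these cones is a concentration-compactness argument [15].

The paper is organized as follows. Section 2 defines the limiting constant. Section 3 proves the main theorem and derives the spectral formulas. Section 4 gives closed forms for Euclidean weighting and compares them with the best linear estimator. Section 5 discusses image deblurring.

**Notation.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $|k|$ for the maximum norm on $\mathbb Z^d$. The measure $d\theta$ on the torus has total mass one. Gaussian variables are centered and circular, and *white* means Gaussian with covariance $\sigma^2I$. A bar denotes an average over $i=1,\dots,r$. The letter $C$ denotes constants that do not depend on $N$.

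## 2. Faces, fields, and couplings

A *face* is an element $f\in\{-,0,+\}^d$, and $\dim f$ is its number of zero entries. The face $f=0$ is the *interior*, and the faces of dimension zero are the *corners*. Let $I_-=\{0,1,\dots\}$, $I_0=\mathbb Z$, and $I_+=\{\dots,-1,0\}$. The cone of $f$, its translation group, and its cross section are

$$\mathcal D_f=\prod_lI_{f_l},\qquad \mathcal G_f=\{k\in\mathbb Z^d:k_l=0\text{ if }f_l\ne0\},\qquad \mathcal B_f=\{s\in\mathcal D_f:s_l=0\text{ if }f_l=0\}.$$

In the circulant model the interior is the only face.

A *field* on $f$ is a family of random vectors $(u(s))_{s\in\mathcal D_f}$ with finite norm in the inner product

$$\langle u,v\rangle_f=\sum_{s\in\mathcal B_f}\mathbb E\,u(s)^*v(s).$$

If $\dim f\ge1$, we require it to be Gaussian with a $\mathcal G_f$-invariant law. At a corner we require it to be deterministic. Several fields on one face are always understood to be components of a single field.

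Let $A_f(h)$ denote convolution with $h$ on $\mathcal D_f$, with extension by zero. Then $\|A_f(h)u\|_f\le\|h\|_1\|u\|_f$, and likewise $\|A_N(h)\|\le\|h\|_1$. The matrices $T_N$, and the operators $A_f(t)$ on $\ell^2(\mathcal D_f)$, are uniformly positive definite.

**Definition 2.1.** A *coupling* of order $r$ consists of filters $h_1,\dots,h_r\in\mathcal H$, not necessarily distinct, and a field $(x_1^f,\dots,x_r^f,y^f)$ on each face, such that for every $i$:

1. $\xi_i=y^0-A_0(h_i)x_i^0$ is white and independent of $x_i^0$;
2. $y^f=A_f(h_i)x_i^f$ for every $f\ne0$;
3. $\sum_f\langle x_i^f,A_f(t)x_i^f\rangle_f\le L^2$.

Its *spread* is

$$\Phi=\frac1r\sum_{i,f}\|x_i^f-\bar x^f\|_f^2=\frac1{2r^2}\sum_{i,j,f}\|x_i^f-x_j^f\|_f^2 .$$

Let $V_r$ be the supremum of $\Phi$ over couplings of order $r$, and let $V=\sup_rV_r$.

For $d=1$, a coupling consists of a stationary Gaussian process and, in the Toeplitz model, square-summable sequences on two half-lines. We write $V^{\rm T}$ and $V^{\rm C}$ for $V$ in the Toeplitz and circulant models. Taking the boundary fields to be zero shows that

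$$V^{\rm T}\ge V^{\rm C}. \tag{2.1}$$

We will often use the identity

$$\frac1r\sum_i\|x_i-c\|^2=\frac1r\sum_i\|x_i-\bar x\|^2+\|\bar x-c\|^2, \tag{2.2}$$

which holds in any Hilbert space.

## 3. Minimax MSE over all estimators

**Theorem 3.1.** *Under Assumption 1.1, in both the Toeplitz and the circulant model,*

$$\lim_{N\to\infty}R_N=V .$$

*The worst-case MSE per sample of the SDP estimator $\hat x_N$ of section 3.2 also converges to $V$. Moreover, $(1-1/r)V\le V_r\le V$ for every $r\ge2$.*

Section 3.1 turns a coupling into a lower bound. Section 3.2 bounds the error of $\hat x_N$ by the optimal value of its SDP. Section 3.3 closes the gap by extracting a coupling from solutions of that SDP.

### 3.1. The lower bound

**Lemma 3.1.** *Under Assumption 1.1, $\liminf_NR_N\ge V$.*

*Proof.* Fix a coupling with spread $\Phi$ and a number $\gamma\in(0,1)$. Let $M=M_N\to\infty$ so slowly that $\omega=M^2/N\to0$. In case (a) we also require $N\omega^2\to0$, and in case (c) we require $\omega/\varepsilon_N\to0$. The proof has three parts.

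*Moving fields to $\Lambda_N$.* Divide each axis into $M$ intervals of length $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$. This divides $\Lambda_N$ into cells $Q$. The type $f$ of $Q$ has $f_l=-$, $+$, or $0$ according as the $l$th side of $Q$ is the first, the last, or another interval. Let $\mathcal D_Q\supset\Lambda_N$ be $\mathcal D_f$ translated by $N-1$ in the coordinates with $f_l=+$. Place a copy of the coupling's field for $f$ on $\mathcal D_Q$, independently for different cells. In the circulant model, use the zero field for cells of type $f\neq0$. Set

$$\alpha_Q=N^{(d-\dim f)/2},\qquad \chi_Q(s)=\gamma\min\{1,\ \omega\operatorname{dist}(s,\mathcal D_Q\setminus Q)\}.$$

For a family $u=(u^f)$ obtained by filtering the fields of the coupling, with copies $u^Q$, define

$$\mathcal Pu=\sum_Q\alpha_Q\chi_Qu^Q .$$

The terms have disjoint supports. We claim that for two such families and any filter $p$,

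$$N^{-d}(\mathcal Pu)^*(\mathcal Pv)\to\gamma^2\sum_f\langle u^f,v^f\rangle_f\quad\text{in probability}, \tag{3.1}$$

$$\mathbb E\|\mathcal P(A(p)u)-A_N(p)\mathcal Pu\|^2\le C\omega^2N^d, \tag{3.2}$$

where $A(p)u=(A_f(p)u^f)_f$.

For (3.1) it suffices, by polarization, to take $u=v$. Fix $s\in\mathcal B_f$. For large $N$, the cube contains $N^{\dim f}$ translates of $s$ along the face. All but a fraction $O(1/M)$ of them lie in cells of type $f$, at points where $\chi_Q=\gamma$. The expectation therefore converges by dominated convergence.

The corner terms are deterministic. If $\dim f\ge1$, the normalized contribution of a cell is the squared norm of a Gaussian vector, so its variance is at most its squared mean, which is $O(M^{-2\dim f})$. There are at most $M^{\dim f}$ such cells, and they are independent. Hence the total variance tends to zero.

In the Toeplitz model, the vector in (3.2) has the entries

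$$\sum_kp_k\sum_{Q:\ s-k\in\mathcal D_Q}\alpha_Q\big(\chi_Q(s)-\chi_Q(s-k)\big)u^Q(s-k).$$

For given $s$ and $k$ at most two cells contribute, and $|\chi_Q(s)-\chi_Q(s-k)|\le\omega|k|$. A cell $Q$ contributes only through values of $u^Q$ on $Q\cup(Q-k)$, whose expected energy is at most $2\lceil N/M\rceil^{\dim f}\|u^f\|_f^2$. The $k$th term thus has root mean square norm at most $C\omega|k|\|p_k\|N^{d/2}$. Summing over $k$ gives (3.2).

In the circulant model $\mathcal Pu$ vanishes on the outer cells. The wraparound therefore involves only taps with $|k|\ge\lfloor N/M\rfloor\ge1/\omega$. Their total norm is $O(\omega)$, so (3.2) holds again.

*A common observation.* Let $\zeta$ be an independent white noise on $\Lambda_N$. Let $\psi=(1-\sum\chi_Q^2)^{1/2}$, where the sum is over the cells of type $0$. Regard $\xi_i$ as zero on the faces $f\ne0$, and put

$$X_i=\mathcal Px_i,\qquad \Xi_i=\mathcal P\xi_i+\psi\zeta,\qquad Y=\mathcal Py+\psi\zeta .$$

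Conditions 1 and 2 of Definition 2.1, together with (3.2), give

$$Y=A_N(h_i)X_i+b_i+\Xi_i,\qquad \mathbb E\|b_i\|^2\le C\omega^2N^d, \tag{3.3}$$

for every $i$. Here $b_i$ depends only on the copies of $x_i$, and $\Xi_i$ is white and independent of $(X_i,b_i)$. By (3.1) and (3.2), $N^{-d}X_i^*T_NX_i$ converges in probability to a limit not exceeding $\gamma^2L^2$. Also,

$$N^{-d}\,\frac1r\sum_i\|X_i-\bar X\|^2\to\gamma^2\Phi\quad\text{in probability}. \tag{3.4}$$

*Removing $b_i$.* Let $\hat x$ be an estimator with worst-case MSE per sample $R(\hat x)$. Projection onto the signal ellipsoid does not increase the error, so we may assume that $\hat x$ takes its values there. Let $\Omega_i$ be the event that $X_i$ lies in the ellipsoid. Its probability tends to one. We show that, uniformly in $\hat x$,

$$R(\hat x)\ge N^{-d}\,\mathbb E\big[\mathbf 1_{\Omega_i}\|\hat x(Y)-X_i\|^2\big]-o(1). \tag{3.5}$$

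In case (a), $\mathbb E\|b_i\|^2\to0$. Given $(X_i,b_i)$, deleting $b_i$ changes the law of $Y$ by at most $\|b_i\|/\sigma$ in total variation. Since the normalized loss is bounded on $\Omega_i$, (3.5) follows.

In case (b), add to $X_i$ the image of $b_i$ under the right inverse of $A_N(h_i)$. This makes $b_i=0$ and leaves the above limits unchanged.

In case (c), either $x_i$ vanishes on all faces and $b_i=0$, or $N^{-d}\|X_i\|^2$ has a positive limit. In both cases $\|b_i\|\le\varepsilon_N\|X_i\|$ with probability tending to one. We include this inequality in $\Omega_i$. On $\Omega_i$ we then have $b_i=\Delta X_i$ for some $\|\Delta\|\le\varepsilon_N$, so that (3.3) is an instance of (1.1).

Finally, average (3.5) over $i$, restrict to $\bigcap_i\Omega_i$, and apply (2.2) with $c=\hat x(Y)$. By (3.4), $\liminf R_N\ge\gamma^2\Phi$. Let $\gamma\to1$ and take the supremum over couplings. ∎

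### 3.2. SDP formulation of the estimator

Set

$$K=\lceil\log N\rceil,\qquad\eta=\max\{\sqrt{\varepsilon_N},\,1/\log N\},$$

and let $\mathcal H_N\subset\mathcal H$ be a finite $\eta^2$-net in $\|\cdot\|_1$. Define the sample correlations

$$\Gamma_k(u,v)=N^{-d}\sum_{s\in\Lambda_N}u(s+k)v(s)^*,$$

with the extension rule of the model. Let $\partial$ be the set of $s\in\Lambda_N$ having a coordinate outside $[K,N-K)$.

For fixed $y$ and $h$, we call a random vector $x$ *compatible* with $(y,h)$ if $x$ and its residual $e=y-A_N(h)x$ satisfy

$$\begin{gathered}\mathbb E\,x^*T_Nx\le N^dL^2,\qquad N^{-d}\sum_{s\in\partial}\mathbb E\|e(s)\|^2\le\eta,\\ \|\mathbb E\,\Gamma_k(e,e)-\sigma^2\mathbf 1_{k=0}I\|\le\eta,\qquad\|\mathbb E\,\Gamma_k(e,x)\|\le\eta\qquad(|k|\le K).\end{gathered} \tag{3.6}$$

These conditions are linear matrix inequalities in $\mathbb Ex$ and $\mathbb Exx^*$. Hence the matrices

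$$p\begin{pmatrix}\mathbb Exx^*&\mathbb Ex\\ \mathbb Ex^*&1\end{pmatrix},\qquad p\ge0,\quad x\text{ compatible with }(y,h),$$

together with zero, form a cone $\mathcal K(y,h)$. This cone is described by positive semidefiniteness and the homogenized inequalities (3.6). Consider the problem

$$\begin{aligned}\max\quad&\sum_{h\in\mathcal H_N}\operatorname{Tr}X_h-\Big\|\sum_{h\in\mathcal H_N}\mu_h\Big\|^2\\ \text{subject to}\quad&\begin{pmatrix}X_h&\mu_h\\ \mu_h^*&p_h\end{pmatrix}\in\mathcal K(y,h),\qquad\sum_hp_h=1 .\end{aligned} \tag{3.7}$$

A Schur complement turns it into an SDP, and its feasible set is compact. We define $\hat x_N(y)=\sum_h\mu_h$ at an optimum, and we write $N^d\varrho_N(y)$ for the optimal value. If the problem is infeasible, both are set to zero.

The vector $\hat x_N(y)$ is unique by strict concavity, and it lies in the signal ellipsoid. It is a semialgebraic, hence measurable, function of $y$. The SDP has $|\mathcal H_N|$ matrix variables of order $mN^d+1$. If $\mathcal H$ lies in a space of real dimension $\nu$, one can take $|\mathcal H_N|=O((\log N)^{2\nu})$.

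A feasible point of (3.7) describes a random pair $(h,x)$. The filter $h$ has probability $p_h$, and given $h$ the vector $x$ is compatible with $(y,h)$. The objective is the total variance $\mathbb E\|x-\mathbb Ex\|^2$.

**Lemma 3.2.** *If $\varepsilon_N\to0$, the worst-case MSE per sample of $\hat x_N$ is at most $\sup_y\varrho_N(y)+o(1)$.*

*Proof.* Suppose that a deterministic vector $x$ is compatible with $(y,h)$ for some $h\in\mathcal H_N$. Mix an optimal distribution with the point mass at $(h,x)$, giving the latter weight $\beta$. The mixture is feasible, and its variance is

$$(1-\beta)N^d\varrho_N(y)+\beta(1-\beta)\|x-\hat x_N(y)\|^2 .$$

This cannot exceed $N^d\varrho_N(y)$. Letting $\beta\to0$ gives $\|x-\hat x_N(y)\|^2\le N^d\varrho_N(y)$.

The normalized loss is bounded. It therefore remains to show that the true signal is compatible with probability tending to one, uniformly in the parameters. Choose $h\in\mathcal H_N$ within $\eta^2$ of the true filter. Then $e=\xi+b$ with $\|b\|\le C\eta^2N^{d/2}$.

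With probability tending to one, $\|\xi\|^2\le2n\sigma^2N^d$. On this event, replacing $e$ by $\xi$ changes the residual statistics in (3.6) by $O(\eta^2)$. The entries of $\Gamma_k(\xi,\xi)-\sigma^2\mathbf 1_{k=0}I$ and of $\Gamma_k(\xi,x)$ have mean zero and variance $O(N^{-d})$. The normalized energy of $\xi$ on $\partial$ has mean $O(K/N)$. By the Chebyshev and Markov inequalities, the probability that one of these quantities exceeds $\eta/2$ is

$$O\big(K^d\eta^{-2}N^{-d}+K\eta^{-1}N^{-1}\big)=o(1).\qquad∎$$

### 3.3. The limit of the SDP

**Lemma 3.3.** *If $\varepsilon_N\to0$, then for every $r\ge2$,*

$$\limsup_N\ \sup_y\varrho_N(y)\le\frac r{r-1}V_r .$$

*Proof.* Suppose that $\varrho_N(y_N)\to\varrho>0$ along a subsequence. We construct a coupling of order $r$ with spread at least $(1-1/r)\varrho$, passing to further subsequences as needed. We treat the Toeplitz model first.

*Step 1: selecting $r$ filters.* Draw $r$ independent copies of an optimal random pair $(h,x)$. The expectation of $\frac1r\sum_i\|x_i-\bar x\|^2$ is $(1-1/r)N^d\varrho_N(y_N)$. Condition on an outcome of the $r$ filters for which the conditional expectation is at least this large. We obtain filters $h_{i,N}$ and independent random vectors $x_{i,N}$ compatible with $(y_N,h_{i,N})$.

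By compactness, $h_{i,N}\to h_i\in\mathcal H$. Put $e_{i,N}=y_N-A_N(h_i)x_{i,N}$. This differs from the residual in (3.6) by a vector of expected energy $o(N^d)$. Thus, for each fixed $k$,

$$\begin{gathered}\mathbb E\,\Gamma_k(e_{i,N},e_{i,N})\to\sigma^2\mathbf 1_{k=0}I,\qquad\mathbb E\,\Gamma_k(e_{i,N},x_{i,N})\to0,\\ N^{-d}\sum_{s\in\partial}\mathbb E\|e_{i,N}(s)\|^2\to0 .\end{gathered} \tag{3.8}$$

The stacked vector $z_N=N^{-d/2}(x_{1,N},\dots,x_{r,N},e_{1,N},\dots,e_{r,N})$ satisfies $\mathbb E\|z_N\|^2\le C$.

*Step 2: separating the faces.* For $0\le j<N/2$ let

$$w_N(j)=\sum_{l=1}^d\ \sum_{s:\ s_l\in\{j,\,N-1-j\}}\mathbb E\|z_N(s)\|^2 .$$

We may assume that $w_N(j)\to w(j)$ for each $j$, where $\sum_jw(j)<\infty$. Choose integers $J_N\to\infty$ so slowly that $2J_N\le K$ and $\sum_{j\le2J_N}|w_N(j)-w(j)|\to0$. Then

$$\lim_{J\to\infty}\ \limsup_N\sum_{J\le j\le2J_N}w_N(j)=0 . \tag{3.9}$$

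Cut every axis at $J_N$ and $N-J_N$. The resulting $3^d$ boxes correspond to the faces. For a vector $u$ on $\Lambda_N$, let $u^f$ be its restriction to box $f$, translated to $\mathcal D_f$ and extended by zero. For every filter $p$,

$$\mathbb E\|(A_N(p)z_N)^f-A_f(p)z_N^f\|^2\to0 . \tag{3.10}$$

Indeed, for finitely supported $p$ the difference involves only values of $z_N$ within a fixed distance of the cuts. Their energy vanishes by (3.9). The general case follows by approximation in $\|\cdot\|_1$.

*Step 3: faces of positive dimension.* The kernels

$$\Sigma_N^f(s,s')=\sum_{k\in\mathcal G_f}\mathbb E\,z_N^f(s+k)\,z_N^f(s'+k)^*$$

are positive semidefinite, $\mathcal G_f$-invariant, and uniformly bounded. We may assume that they converge pointwise. Let $z^f=(x_1^f,\dots,x_r^f,e_1^f,\dots,e_r^f)$ be the Gaussian field with the limiting covariance.

By (3.9), the tails of $\sum_{s\in\mathcal B_f}\operatorname{Tr}\Sigma_N^f(s,s)$ are uniformly small. Consequently, for all filters $p,q$ of matching sizes,

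$$\mathbb E\,(A_f(p)z_N^f)^*(A_f(q)z_N^f)\to\langle A_f(p)z^f,A_f(q)z^f\rangle_f . \tag{3.11}$$

For finitely supported filters this is termwise convergence of a series over $\mathcal B_f$ with uniformly small tails. The general case again follows by approximation.

The vectors $A_N(h_i)x_{i,N}+e_{i,N}$ all equal $y_N$. By (3.10) and (3.11), the field $y^f=A_f(h_i)x_i^f+e_i^f$ does not depend on $i$. For $f\ne0$, the last limit in (3.8) gives $e_i^f=0$.

The same limit and the Cauchy–Schwarz inequality show that restricting to the interior box does not change the first two limits in (3.8). Hence $e_i^0$ is white and uncorrelated with $x_i^0$, and therefore independent of it. Conditions 1 and 2 of Definition 2.1 hold on these faces. Their contributions to the weighted energies and to the spread converge, by (3.10) and (3.11).

*Step 4: the corners.* Work in the direct sum of the spaces $\ell^2(\mathcal D_f;\mathbb C^m)$ over all corners. Write $A_i$ and $T$ for the direct sums of the $A_f(h_i)$ and of the $A_f(t)$. Let $u_{i,N}$ be the corner part of $N^{-d/2}x_{i,N}$. By (3.9), we may assume that its mean converges in norm to some $\mu_i$, and that its covariance converges in trace norm to some $W_i$.

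By (3.8) and (3.10), $A_iu_{i,N}$ differs by $o(1)$ in mean square from the corner part of $N^{-d/2}y_N$, which is deterministic. Therefore $A_i\mu_i$ does not depend on $i$, and $A_iW_iA_i^*=0$. The weighted energy of $u_{i,N}$ tends to $\mu_i^*T\mu_i+\operatorname{Tr}TW_i$. By independence, for $i\ne j$,

$$\mathbb E\|u_{i,N}-u_{j,N}\|^2\to\|\mu_i-\mu_j\|^2+\operatorname{Tr}W_i+\operatorname{Tr}W_j . \tag{3.12}$$

If $W_i=0$, put $v_i=0$. Otherwise, expand $W_i$ as a sum of rank-one terms $vv^*$. Every such $v$ lies in $\ker A_i$, and one of them satisfies $\|v\|^2/v^*Tv\ge\operatorname{Tr}W_i/\operatorname{Tr}TW_i$. Multiplying it by a suitable complex number gives a vector $v_i$ with

$$A_iv_i=0,\qquad v_i^*Tv_i=\operatorname{Tr}TW_i,\qquad\|v_i\|^2\ge\operatorname{Tr}W_i,\qquad\operatorname{Re}\mu_i^*Tv_i=0 .$$

Both vectors $\mu_i\pm v_i$ have image $A_i\mu_i$ and the limiting weighted energy. With independent random signs, their expected squared mutual distances are at least the limits (3.12). For some fixed choice of signs, the sum of the squared distances is therefore at least the sum of these limits. We take the resulting vectors as the corner fields.

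Adding the contributions of all faces gives condition 3 and a spread of at least $(1-1/r)\varrho$.

In the circulant model Steps 2 and 4 are not needed. In Step 3 we extend $z_N$ periodically and sum over $k\in\Lambda_N$ in the definition of $\Sigma_N^0$. Then (3.11) holds with $A_N$ on its left side, and the argument is unchanged. ∎

*Proof of Theorem 3.1.* Lemmas 3.1–3.3 give

$$V\le\liminf_NR_N\le\limsup_NR(\hat x_N)\le\frac r{r-1}V_r\le\frac r{r-1}V .$$

Since $R_N\le R(\hat x_N)$ and $r$ is arbitrary, all assertions follow. ∎

**Remark 3.1.** Assumption 1.1 cannot simply be dropped. Take the circulant model with $d=3$, $t=1$, $\varepsilon_N=0$, and the single filter $h(\theta)=(1+e^{-i\theta_l})_{l=1}^3\in\mathbb C^{3\times1}$. For even $N$ the matrix has a kernel, so $R_N=L^2$. For odd $N$ the average of $\|h(\theta)\|^{-2}$ over the discrete frequencies is bounded. A shrunken least squares estimator then keeps $R_N$ bounded away from $L^2$.

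### 3.4. Spectral formulas for the circulant model

Let $S$ be a positive semidefinite $m\times m$ matrix measure on the torus, and let $g$ be an $m\times n$ filter. The error of $g$ for a stationary signal with spectrum $S$, observed through $h$, is

$$\operatorname{MSE}(g;h,S)=\int\operatorname{Tr}\big[(I-gh)\,dS\,(I-gh)^*\big]+\sigma^2\int\|g\|_F^2\,d\theta .$$

For an output spectrum $F$, let

$$\mathcal S(F)=\Big\{(h,S):\ h\in\mathcal H,\ \int\operatorname{Tr}(t\,dS)\le L^2,\ h\,dS\,h^*=dF\Big\}.$$

**Theorem 3.2.** *With $F$ ranging over the measures for which $\mathcal S(F)$ is nonempty,*

$$V^{\rm C}=\sup_F\ \inf_g\ \sup_{(h,S)\in\mathcal S(F)}\operatorname{MSE}(g;h,S)=\sup_{F,\,r}\ \sup_{(h_i,S_i)\in\mathcal S(F)}\ \inf_g\ \frac1r\sum_{i=1}^r\operatorname{MSE}(g;h_i,S_i).$$

*Proof.* In a coupling, the spectra $S_i$ of the $x_i^0$ have a common output spectrum $F$, namely that of $y^0$ minus $\sigma^2I\,d\theta$. By (2.2), the spread is at most $\frac1r\sum_i\operatorname{MSE}(g;h_i,S_i)$ for every $g$. Thus $V^{\rm C}$ is at most the last expression, which is at most the middle one.

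Conversely, fix $F$ and a stationary Gaussian field $y$ with spectrum $F+\sigma^2I\,d\theta$. Let $\mathcal Y$ be the mean-square closure of the vectors $(g*y)(0)$. For $(h,S)\in\mathcal S(F)$, the corresponding Gaussian signal is the sum of its conditional mean given $y$ and a stationary residual independent of $y$. Let $w\in\mathcal Y$ be the conditional mean at the origin, and let $e$ be the residual variance. Then

$$\operatorname{MSE}(g;h,S)=\mathbb E\|(g*y)(0)-w\|^2+e .$$

The vectors $w$ are bounded, so the minimization may be taken over a ball of $\mathcal Y$. This ball is weakly compact, and the objective is convex and weakly lower semicontinuous on it. By the minimax theorem [9], the inner inf-sup equals

$$\sup_\pi\sum_j\pi_j\Big(\mathbb E\Big\|w_j-\sum_l\pi_lw_l\Big\|^2+e_j\Big),$$

where $\pi$ ranges over the finitely supported distributions on $\mathcal S(F)$.

Given rational weights, take $r\pi_j$ signals of type $j$, with the same $y$ and independent residuals. This is a coupling. Its spread is the displayed sum with each $e_j$ replaced by $(1-1/r)e_j$. Let $r\to\infty$. ∎

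The problem of designing one robust linear filter, studied at finite $N$ in [2], takes the infimum over $g$ before $F$ is chosen. Theorem 3.2 shows that the entire asymptotic advantage of nonlinear estimation comes from reversing this order.

Now suppose that $n=m$ and that $h(\theta)$ is invertible for all $h\in\mathcal H$ and all $\theta$. Then Assumption 1.1(b) holds. Put $q_i=h_i^{-1}$, so that $dS_i=q_i\,dF\,q_i^*$, and let $\varphi$ be the density of the absolutely continuous part of $F$. By (2.2) and the formula for the error of the noncausal Wiener filter,

$$\begin{aligned}\inf_g\frac1r\sum_i\operatorname{MSE}(g;h_i,S_i)={}&\frac1r\sum_i\int\operatorname{Tr}\big[(q_i-\bar q)\,dF\,(q_i-\bar q)^*\big]\\&+\sigma^2\int\operatorname{Tr}\big[\bar q\,\varphi(\varphi+\sigma^2I)^{-1}\bar q^*\big]d\theta .\end{aligned} \tag{3.13}$$

**Corollary 3.1.** *Let $n=m=1$, and suppose that no symbol in $\mathcal H$ vanishes. For $h_1,\dots,h_r\in\mathcal H$ and $\lambda\in\mathbb R_+^r$, define the functions*

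$$q_i=1/h_i,\qquad v=\frac1r\sum_i|q_i-\bar q|^2,\qquad w_\lambda=t\sum_i\lambda_i|q_i|^2 .$$

*Then*

$$V^{\rm C}=\sup_{r,\ h_1,\dots,h_r}\ \ \min_{\lambda\ge0:\ w_\lambda\ge v}\ \Big\{L^2\sum_i\lambda_i+\sigma^2\int\big(|\bar q|-\sqrt{w_\lambda-v}\,\big)_+^2\,d\theta\Big\}, \tag{3.14}$$

*where $w_\lambda\ge v$ is required at every frequency.*

*Proof.* We maximize (3.13), which is concave in $F$, subject to the $r$ linear constraints $\int t|q_i|^2dF\le L^2$. Since $F=0$ is strictly feasible, strong duality holds and the dual is attained. If $w_\lambda<v$ at some frequency, atoms of $F$ make the Lagrangian unbounded. Otherwise the singular part of $F$ may be discarded. The result then follows from the pointwise identity

$$\sup_{\varphi\ge0}\Big\{\frac{\sigma^2|\bar q|^2\varphi}{\varphi+\sigma^2}-c\varphi\Big\}=\sigma^2\big(|\bar q|-\sqrt c\big)_+^2,\qquad c\ge0.\qquad∎$$

For a single filter we have $v=0$, and (3.14) reduces to Pinsker's formula

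$$\min_{\lambda\ge0}\Big\{\lambda L^2+\sigma^2\int\big(1-\sqrt{\lambda t}\big)_+^2\,|h|^{-2}\,d\theta\Big\}.$$

## 4. Minimax MSE for $T=I$

We now take $t=I$, $n=m$, $\varepsilon_N=0$, and the uncertainty set (1.2). Let $a_{\min}$ be the minimum over $\theta$ of the smallest singular value of $a(\theta)$. Assume that $0<\rho=\sum_k\rho_k<a_{\min}$, and put

$$\tau=\frac\rho{a_{\min}},\qquad B=\sigma^2\int\|a^{-1}\|_F^2\,d\theta,\qquad\beta=\Big(\sum_k\rho_k^2\Big)^{1/2}.$$

The linear estimator of [2] depends on the radii only through $\rho$. We keep $a,\sigma,L,\rho$ fixed and let $\beta\to0$, which spreads the uncertainty over many taps. This limit is taken after $N\to\infty$. In this section the constants $C$ do not depend on the radii. Define

$$W=\min_{\tau\le u\le1}\{u^2L^2+(1-u)^2B\}=\begin{cases}\dfrac{L^2B}{L^2+B},&\tau\le\dfrac B{L^2+B},\\[2mm] \tau^2L^2+(1-\tau)^2B,&\text{otherwise.}\end{cases}$$

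### 4.1. The circulant model

**Theorem 4.1.** *In the above setting, for any $d$, $V^{\rm C}\to W$ as $\beta\to0$. For every choice of radii, the minimax MSE per sample over linear estimators is at most $\frac{16}9W+o(1)$ as $N\to\infty$. The constant $16/9$ cannot be improved.*

*Proof.* We begin with the upper bound on $V^{\rm C}$. Fix $u\in[\tau,1]$ and $F$ with $\mathcal S(F)\ne\emptyset$. Let $\Theta$ be the union of $\{\operatorname{Tr}\varphi>\beta^{-1/2}\}$ and a null set carrying the singular part of $F$. Its measure is at most $C\beta^{1/2}$. Define

$$g=a^{-1}\ \text{ on }\Theta,\qquad g=(1-u)a^{-1}\ \text{ elsewhere.}$$

This function can be approximated by filters in $L^2(F+\sigma^2I\,d\theta)$, so it may be used in Theorem 3.2.

Let $(a+\delta,S)\in\mathcal S(F)$. On $\Theta$ we have $\|I-g(a+\delta)\|\le\tau\le u$. Off $\Theta$,

$$\|I-g(a+\delta)\|^2\le u^2+3\|\delta(\theta)\|/a_{\min},\qquad\operatorname{Tr}dS\le C\beta^{-1/2}d\theta .$$

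Parseval's identity gives $\int\|\delta(\theta)\|\,d\theta\le\beta$. Hence

$$\operatorname{MSE}(g;a+\delta,S)\le u^2\int\operatorname{Tr}dS+(1-u)^2B+C\beta^{1/2}, \tag{4.1}$$

and $V^{\rm C}\le W+C\beta^{1/2}$.

For the lower bound, choose $\theta_0$ and unit vectors $p,p'$ with $a(\theta_0)p=a_{\min}p'$. Let $\vartheta=\arcsin\tau$, and define $h_\pm=a+\delta^\pm$ by

$$\delta_k^\pm=\rho_ke^{ik\cdot\theta_0}(-\sin\vartheta\pm i\cos\vartheta)\,p'p^* .$$

Then $h_\pm\in\mathcal H$ and $h_\pm(\theta_0)p=a_{\min}\cos\vartheta\,e^{\pm i\vartheta}p'$.

Take $0\le P<P'\le L^2$. Let $F$ have the constant density $(\sigma^2P/B)I$ and the atom $(L^2-P')a_{\min}^2\cos^2\vartheta\,p'p'^*$ at $\theta_0$. Under each filter the atom uses signal energy $L^2-P'$, and it contributes $\tau^2(L^2-P')$ to (3.13).

Since $h_\pm^{-1}\to a^{-1}$ in $L^2(d\theta)$, the energy used by the density tends to $P$. The energy constraints therefore hold for small $\beta$. The second term of (3.13) tends to $PB/(P+B)$. By continuity,

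$$\liminf_{\beta\to0}V^{\rm C}\ge\tau^2(L^2-P)+\frac{PB}{P+B}\qquad(0\le P\le L^2).$$

The choice $P=\min\{L^2,B(1-\tau)/\tau\}$ gives $W$.

We turn to linear estimators. For $0\le\gamma\le1$, the estimator $\gamma A_N(a)^{-1}y$ has worst-case MSE per sample at most

$$(1-\gamma(1-\tau))^2L^2+\gamma^2B+o(1).$$

Let $u$ attain $W$, and take $\gamma=\min\{1,\frac43(1-u)\}$. If $\gamma=1$, then $1-\gamma(1-\tau)=\tau\le u$. Otherwise

$$1-\gamma(1-\tau)\le1-\tfrac43(1-u)^2\le\tfrac43u,$$

where the last inequality is equivalent to $(2u-1)^2\ge0$. This proves the bound $\frac{16}9W+o(1)$.

For sharpness, take $m=1$, $a=1$, $L=1$, and $\rho=\sigma^2=1/2$, so that $W=3/8$. Let $g_j$ be the diagonal entries of a linear estimator in the Fourier basis. For each discrete frequency $\theta_j$, some admissible $\delta$ has $\delta(\theta_j)=-1/2$. Taking the $j$th harmonic as the signal gives a squared bias per sample of at least $|1-g_j/2|^2$. The worst-case MSE per sample is therefore at least

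$$N^{-d}\sum_j\Big(|1-g_j/2|^2+\tfrac12|g_j|^2\Big)\ge\frac23=\frac{16}9W .\qquad∎$$

The first branch of $W$ is the minimax MSE for a known matrix. Thus, when $\tau\le B/(L^2+B)$, uncertainty spread over many taps costs nothing in the limit. The reason is that $\delta(\theta)$ can be large only on a small set of frequencies. To exploit that set the signal must concentrate there, and the concentration is visible in the data.

### 4.2. The Toeplitz model

For $d=1$ we can say exactly when the same answer holds for Toeplitz systems.

**Theorem 4.2.** *Let $d=1$ in the above setting. If one of the half-line operators $A_-(a)$ and $A_+(a)$ has a nontrivial kernel in $\ell^2$, then $V^{\rm T}=L^2$ for every choice of radii. Otherwise $V^{\rm T}\to W$ as $\beta\to0$.*

*Proof.* Let $v$ be a unit vector in one of the kernels. Take $h_1=h_2=a$, the signals $\pm Lv$ at that corner, and zero signals on the other faces. This coupling has spread $L^2$. The estimator $\hat x=0$ gives the reverse bound.

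Now suppose that both kernels are trivial. We use the following facts about block Toeplitz operators with a continuous invertible symbol [4]. The operator is Fredholm, with index equal to minus the winding number of the determinant. Its norm is the maximum norm of the symbol. The Toeplitz operator of the inverse symbol inverts it modulo compact operators.

The operators $A_-(a)$ and $A_+(a)$ have opposite indices and are injective. Both are therefore invertible, and $A_f(a)^{-1}-A_f(a^{-1})$ is compact for $f=\pm$.

We have $\|A_f(\delta)\|\le\rho$, and $\|A_f(\delta)^*v\|\le\beta\sum_s\|v(s)\|$ for finitely supported $v$. It follows that any fixed compact operator times $A_f(\delta)$ tends to zero in norm as $\beta\to0$, uniformly over admissible $\delta$. Hence

$$\|A_f(a)^{-1}A_f(\delta)\|\le\tau+o(1).$$

In any coupling, the vector $c^f=A_f(a)^{-1}y^f$ thus satisfies $\|x_i^f-c^f\|\le(\tau+o(1))\|x_i^f\|$ for all $i$. Apply (2.2) with these centers at the corners, and with the estimator of (4.1) in the interior. The spread is at most $u^2L^2+(1-u)^2B+o(1)$ for every $u\in[\tau,1]$. The lower bound follows from (2.1) and Theorem 4.1. ∎

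For a scalar filter, the second alternative holds exactly when $a(\theta)$ has winding number zero.

## 5. An image deblurring example

The experiment in [2] uses the separable Gaussian blur of [11], with taps $|k|\le2$ and an uncertain width $\varsigma$. The true width is $0.5$ and the nominal width is $0.7$. Up to a positive factor, the symbol is $p(\theta_1)p(\theta_2)$, where

$$p(\theta)=1+2e^{-1/(2\varsigma^2)}\cos\theta+2e^{-2/\varsigma^2}\cos2\theta .$$

For $\varsigma\in[0.5,0.7]$ we have $p>0.24$. The Toeplitz matrices are therefore uniformly positive definite, and Assumption 1.1(b) holds. Theorem 3.1 applies to this family of blurs with $\varepsilon_N=0$ and with no circulant approximation. The value for the circulant approximation is given by (3.14), and by (2.1) it never exceeds the Toeplitz value.

One might expect the two values to be close for symmetric blurs with positive symbols, since the kernels of Theorem 4.2 cannot occur. Under uncertainty this is false in general.

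**Proposition 5.1.** *Let $d=2$, $n=m=1$, and $t=1$. For every $\kappa>0$ there are a noise level $\sigma>0$ and two symmetric, finitely supported blurs $h_1,h_2$, with nonnegative taps summing to one and positive symbols, such that:*

1. *if the blur is known to be $h_1$, or known to be $h_2$, then $V^{\rm T}\le\kappa L^2$;*
2. *if $\mathcal H=\{h_1,h_2\}$, then $V^{\rm C}\le\kappa L^2$ but $V^{\rm T}\ge(\frac14-\kappa)L^2$.*

*Proof.* For $0<q<1$ and $0<\epsilon<1/4$, take the horizontal blurs

$$h_1(\theta)=\frac{|1+qe^{i\theta_1}|^2}{(1+q)^2},\qquad h_2(\theta)=h_1(\theta)\,(1-2\epsilon+2\epsilon\cos\theta_1).$$

Let $e_0,e_1,\dots$ be the standard basis on the half-line, and regard $h_1,h_2$ as one-dimensional filters. The sequence $w=((-q)^s)_{s\ge0}$ satisfies $A_-(h_1)w=(1+q)^{-2}e_0$. It follows that $A_-(h_1)u_1=A_-(h_2)u_2$ for

$$u_1=(1-2\epsilon)e_0+\epsilon e_1+\epsilon qw,\qquad u_2=e_0 .$$

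On the edge $f=(-,0)$, set $x_i^f(s_1,s_2)=c\,u_i(s_1)\zeta(s_2)$. Here $\zeta$ is a sequence of independent standard Gaussian variables, and $c=L/\max_i\|u_i\|$. Take zero signals on all other faces. This is a coupling with spread $c^2\|u_1-u_2\|^2/4$. As $q\to1$ with $\epsilon$ fixed, $\|u_1\|\to\infty$, so the spread tends to $L^2/4$. The spread does not depend on $\sigma$.

On the other hand, the choice $g=1/h_1$ in Theorem 3.2 gives

$$V^{\rm C}\le16\epsilon^2L^2+\sigma^2/(\min h_1)^2 .$$

If the blur is known to be $h_i$, inverting its Toeplitz matrix gives $V^{\rm T}\le\sigma^2/(\min h_i)^2$. Choose first $\epsilon$ small, then $q$ close to one, and finally $\sigma$ small. ∎

In this example each blur alone can be inverted accurately, and so can the uncertain pair in the periodic model. The error arises at the edge of the image, where two very different signals produce the same data. By Theorem 3.1, no estimator avoids this loss, and the estimator defined by (3.7) asymptotically incurs no more than the minimax error.
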